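# A SHORT SOLUTION OF THE INVERSE k-MAX PROBLEM WITH DISJOINT FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse $k$-max problem asks for a cheapest change of element weights, within given bounds and under the weighted $\ell_1$ norm, after which a prescribed feasible set has the smallest $k^{th}$ largest weight. For explicitly listed feasible sets of equal size, pairwise disjoint apart from the prescribed one, Nhan, Nguyen, Hung and Toan stated an $O(n^2\log n)$ time bound, where $n$ is the size of the ground set. We give a short, self-contained proof under the same assumptions and lower the bound to $O(n^2)$. The algorithm tries at most $3n$ thresholds and makes a greedy choice at each. It does not use the convexity claim of the earlier proof, to which we give a counterexample.

**Keywords:** Inverse optimization, $k$-max, bottleneck, threshold, selection.

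**MSC:** 90C27, 68Q25.

## 1. INTRODUCTION

A combinatorial optimization problem starts from weighted elements and looks for a best feasible set. Its inverse starts from a feasible set and looks for the cheapest change of weights under which this set is best. Burton and Toint [1] studied this question for shortest paths, and Ahuja and Orlin [2] for linear programs. Many further models are surveyed by Heuberger [3].

For bottleneck objectives, Yang and Zhang [4] gave strongly polynomial algorithms for the inverse min-max spanning tree and maximum capacity path problems, and Guan and Zhang [5] treated constrained versions. Replacing the largest weight by the $k^{th}$ largest gives the $k$-max objective; see Gorski and Ruzika [6]. The inverse $k$-max problem was introduced by Nhan, Nguyen, Hung and Toan [7]. They showed that it is NP-hard in general. Their main algorithmic result [7, Theorem 7] is an $O(n^2\log n)$ bound when the sets competing with the prescribed one are pairwise disjoint. Three observations lead us to revisit this result.

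1. The proof in [7] expresses the cost as a function of a threshold $t$, determines a feasible range of $t$, and argues that the function is convex. It then performs two binary searches, the second among $O(n^2)$ crossing points of lines.

2. The convexity statement [7, Proposition 6] is false, and the first search can discard the optimum; see Example 6. The theorem therefore needs a different proof.

3. The problem consists of two choices, namely a threshold and the elements to be put on either side of it. Once the elements are fixed, the cost is affine between consecutive weights and bounds. Once the threshold is fixed, the cheapest elements are best. These two facts suffice, with no feasible range, crossing points or binary search.

The threshold parameter and the greedy choice at a fixed threshold come from [7]. Scanning a finite list of objective values is also a familiar strategy for inverse bottleneck problems; see, for instance, [4, 8]. What we add is the observation that the weights and their bounds already form a sufficient list for the $k$-max problem. No result of these papers is used in our proofs.

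Section 2 states the problem and an optimality criterion, and includes a brief hardness proof. Section 3 solves the disjoint case in $O(n^2)$ time.

## 2. PROBLEM FORMULATION AND COMPLEXITY

Let $E$ be a set of $n$ elements. The input lists feasible sets $F_0,F_1,\ldots,F_p\subseteq E$, where $p\ge1$ and each set has $m$ elements, together with an integer $k$, $1\le k\le m$. Each $e\in E$ has a weight $w(e)>0$, a unit cost $c(e)\ge0$, and bounds $\ell(e)\le w(e)\le u(e)$. In the notation of [7], $\ell=w-\bar q$ and $u=w+\bar p$. For weights $x$, let $K_x(F)$ be the $k^{th}$ largest weight in $F$, counted with multiplicity.

The *inverse $k$-max problem* is to find new weights $x$ with the following properties, or to report that i) and ii) cannot both hold.

i) The set $F_0$ is optimal, that is, $K_x(F_0)\le K_x(F_i)$ for $i=1,\ldots,p$.

ii) For all $e\in E$, we have $\ell(e)\le x(e)\le u(e)$ and $x(e)>0$.

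iii) Subject to i) and ii), $\operatorname{cost}(x):=\sum_{e\in E}c(e)\,|x(e)-w(e)|$ is minimum.

We call $x$ *admissible* if it satisfies i) and ii). As in [7], arithmetic operations and comparisons take unit time.

A *selection* is a tuple $A=(A_0,\ldots,A_p)$ with $A_i\subseteq F_i$ for all $i$, and with
$$|A_0|=m-k+1,\qquad |A_1|=\cdots=|A_p|=k.$$
We write $A^+:=A_1\cup\cdots\cup A_p$. The next lemma is a variant of the criterion in [7, Theorem 1].

**Lemma 1.** *Positive weights $x$ satisfy* i) *if and only if there are a selection $A$ and a number $t>0$ such that $x\le t$ on $A_0$ and $x\ge t$ on $A^+$.*

*Proof.* We have $K_x(F_0)\le t$ exactly when at least $m-k+1$ elements of $F_0$ have weight at most $t$. We have $K_x(F_i)\ge t$ exactly when at least $k$ elements of $F_i$ have weight at least $t$. Thus such a pair $A,t$ implies i). Conversely, if i) holds, take $t=K_x(F_0)$. $\square$

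The following result is not needed later, but it explains why the overlaps must be restricted. Its proof specializes the set cover reduction of [7, Theorem 2] to vertex cover, which is NP-hard [9].

**Theorem 2.** *If the feasible sets may overlap arbitrarily, the inverse $k$-max problem is NP-hard for every fixed $k\ge1$.*

*Proof.* Take a graph with vertex set $V$ and at least one edge. Let $F_0$ consist of $k+1$ new elements with $\ell=w=u=2$, and fix $Z\subset F_0$ with $|Z|=k-1$. Give each vertex $\ell=w=1$ and $u=2$, and let all unit costs be $1$. For each edge $ab$, introduce the feasible set $Z\cup\{a,b\}$, whose $k$-max value is $\max\{x(a),x(b)\}$. Weights within the bounds are then admissible exactly when the vertices raised to $2$ cover all edges. So the minimum cost is the minimum size of a vertex cover. $\square$

## 3. THE CASE OF DISJOINT FEASIBLE SETS

From now on, $F_1,\ldots,F_p$ are pairwise disjoint. As in [7], the set $F_0$ may meet any of them.

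### 3.1. Properties of the Modification Cost

Put $z^+:=\max\{z,0\}$. For $t>0$, the prices of making the weight of $e$ at most $t$ and at least $t$ are, respectively,
$$
d_e(t):=\begin{cases}c(e)\,(w(e)-t)^+ & \text{if } t\ge \ell(e),\\ +\infty&\text{otherwise,}\end{cases}
\qquad
r_e(t):=\begin{cases}c(e)\,(t-w(e))^+ & \text{if } t\le u(e),\\ +\infty&\text{otherwise.}\end{cases}
$$
The price of a selection $A$ is
$$
f_A(t):=\sum_{e\in A_0}d_e(t)+\sum_{i=1}^{p}\sum_{e\in A_i}r_e(t).
$$
Let $x^{A,t}$ be obtained from $w$ by moving to $t$ the weights above $t$ in $A_0$ and the weights below $t$ in $A^+$. We first show that the inverse problem amounts to minimizing $f_A(t)$.

**Proposition 3.** (a) *For every admissible $x$, there are a selection $A$ and $t>0$ with $f_A(t)\le\operatorname{cost}(x)$.*

(b) *If $t>0$ and $f_A(t)<\infty$, then $x^{A,t}$ is admissible and has cost $f_A(t)$.*

*Proof.* Since $A_1,\ldots,A_p$ are disjoint, each element $e$ contributes at most one term $d_e$ and at most one term $r_e$ to $f_A$.

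(a) Take $A$ and $t$ from Lemma 1. For $e\in A_0$ we have $\ell(e)\le x(e)\le t$, so $d_e(t)\le c(e)(w(e)-x(e))^+$. For $e\in A^+$ we have $t\le x(e)\le u(e)$, so $r_e(t)\le c(e)(x(e)-w(e))^+$. Add these inequalities and use $z^++(-z)^+=|z|$.

(b) The new weights are positive, and they respect the bounds because $f_A(t)$ is finite. Every move ends exactly at $t$. Hence $x^{A,t}\le t$ on $A_0$ and $x^{A,t}\ge t$ on $A^+$, even for elements lying in both sets, and Lemma 1 gives i). Each moved element contributes $c(e)|w(e)-t|$ to $f_A(t)$, and every other element contributes $0$. $\square$

Next we show that it is enough to consider the at most $3n$ thresholds in
$$
\mathcal B:=\{\,\ell(e),\,w(e),\,u(e): e\in E\,\}\cap(0,\infty).
$$

**Proposition 4.** *For every selection $A$ and every $t>0$, there is $b\in\mathcal B$ with $f_A(b)\le f_A(t)$.*

*Proof.* We may assume that $f_A(t)<\infty$ and $t\notin\mathcal B$. Then $t<\max\mathcal B$, since otherwise every $r_e(t)$ would be infinite. Let $I$ be the component of $(0,\infty)\setminus\mathcal B$ containing $t$. This open interval contains no weight and no bound, so each term of $f_A$ is finite and affine on $I$. The same affine formula holds at the positive endpoints of $I$, because the conditions $t\ge\ell(e)$ and $t\le u(e)$ are not strict.

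If both endpoints belong to $\mathcal B$, then $f_A$ is at most $f_A(t)$ at one of them. Otherwise $I=(0,\min\mathcal B)$. There all terms $r_e$ vanish and $f_A$ is nonincreasing, so $b=\min\mathcal B$ works. $\square$

### 3.2. Solution Method

For fixed $t$, the parts of a selection can be chosen independently of one another. Therefore
$$C(t):=\min_A f_A(t)$$
is attained by taking the $m-k+1$ elements of $F_0$ with the smallest $d_e(t)$ and, for each $i\ge1$, the $k$ elements of $F_i$ with the smallest $r_e(t)$. Ties are broken arbitrarily. This gives the following algorithm.

**Step 1:** For each $b\in\mathcal B$, compute this cheapest selection and its price $C(b)$.

**Step 2:** Let $b^*$ minimize $C$ over $\mathcal B$, and let $A^*$ be its selection. If $C(b^*)=+\infty$, report that no admissible weights exist. Otherwise, return $x^{A^*,b^*}$.

**Theorem 5.** *If $F_1,\ldots,F_p$ are pairwise disjoint, the inverse $k$-max problem can be solved in $O(n^2)$ time, where $n=|E|$.*

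*Proof.* By Propositions 3(a) and 4, every admissible $x$ has cost at least $C(b^*)$. In particular, no admissible $x$ exists if $C(b^*)=+\infty$. Otherwise, by Proposition 3(b), the returned weights are admissible and cost exactly $C(b^*)$, so they are optimal.

The $j$ smallest of $m$ numbers can be found in $O(m)$ time for any $j$: compute the $j^{th}$ smallest by the linear-time algorithm of Blum et al. [10], and scan the list. Disjointness gives $(p+1)m\le2n$. Hence each of the at most $3n$ thresholds takes $O(n)$ time, as does Step 2. $\square$

If ordinary sorting replaces [10], the proof uses no selection algorithm and already yields the $O(n^2\log n)$ bound of [7, Theorem 7].

The following instance illustrates the algorithm and shows that $C$ need not be convex.

**Example 6.** Let $k=1$, $F_0=\{e_3,e_4\}$ and $F_1=\{e_1,e_2\}$, with the data of Table 1.

Table 1: An instance with a nonconvex cost function

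| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $w(e_j)$ | 1 | 3 | 4 | 5 |
| $c(e_j)$ | 2 | 6 | 1 | 3 |
| $\ell(e_j)$ | 1 | 3 | 3 | 3 |
| $u(e_j)$ | 5 | 5 | 5 | 5 |

Here $\mathcal B=\{1,3,4,5\}$, and $C$ is finite exactly on $[3,5]$, where
$$
C(t)=(4-t)^++3(5-t)+\min\{2(t-1),\,6(t-3)\}=
\begin{cases}2t+1&\text{if }3\le t\le4,\\ 13-t&\text{if }4\le t\le5.\end{cases}
$$
Step 1 gives $C(1)=+\infty$, $C(3)=7$, $C(4)=9$ and $C(5)=8$. Step 2 returns $x=(1,3,3,3)$, of cost $7$.

For this instance, the feasible range in [7] is $[3,5]$, and the cost function of that paper agrees with $C$ on it. Since $C(4)>\frac12\big(C(3)+C(5)\big)$, this contradicts [7, Proposition 6]. Moreover, the first binary search of [7] runs on $\{3,4,5\}$. It finds $C(4)\ge C(5)$ and discards the only optimal threshold, $t=3$.

## 4. CONCLUSIONS

When the sets competing with the prescribed one are pairwise disjoint, the inverse $k$-max problem is solved by one greedy choice at each of at most $3n$ thresholds. This proves the main algorithmic theorem of [7] under its original assumptions, with running time $O(n^2)$ and without the convexity claim. We have not treated the $O(n\log n)$ bounds stated in [7] for uniform costs and for $k=1$. A natural next question is how much faster the disjoint case can be solved, for arbitrary costs and $k$, by sharing work between consecutive thresholds.
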